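# Short Proofs for Conditional Probability Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Beygelzimer, Langford, Lifshits, Sorkin and Strehl gave an online algorithm that estimates the conditional probability of one of $n$ labels in time $O(\log n)$. We give a shorter proof of their main theorem, that the tree built by the algorithm has logarithmic depth. The proof examines a single insertion and needs no balance invariant. The resulting bound is slightly stronger than the original. We also prove their regret bounds, for binary and $k$-way trees and with the original constants, each by one application of the mean value theorem.

## 1 Introduction

How much argument does it take to show that a conditional probability tree is fast and accurate? Such a tree has a label at each leaf and a regressor at each internal node. It estimates the probability of a label by multiplying the predictions along the path to that label. The length of the path governs both the running time and the accumulation of error, so the depth must be kept small.

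Beygelzimer et al. [2] grow the tree online and never rebalance it. Their analysis shows that every node stays nearly balanced at all times, and deduces the depth from this. We observe that the depth of a node is fixed when the node is created, so only that moment needs to be examined.

### 1.1 Main Results

We take the main theorem of [2] to be the depth guarantee (Theorem 7 there), which underlies the first of the main results listed in that paper. It bounds the depth by $\log n/\log(1/\kappa)+2$, where $\kappa\in[1/2,1)$ is determined by the algorithm's parameter. (The printed statement has $\log\kappa$ in the denominator, a sign slip.) In Section 4.2 we prove, under the same hypotheses, the bound

$$\frac{\log(n-1)}{\log(1/\kappa)}+1 .$$

The original proof has four steps:

1. an inequality for one routing decision;
2. an induction over insertions, giving a balance invariant with an additive error;
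3. a geometric series that accumulates these errors along a path;
4. a correction for the last level and for rounding.

We keep the first step and prove it again. The other three are replaced by multiplying that inequality along the route of one label. No additive error arises, because we count leaves at the moment the decisions are made.

The other principal results of [2] are the regret bounds (Theorems 1 and 3 there), which we prove in Section 3 by bounding partial derivatives. For $k$-way trees, one calculation replaces two error lemmas and their composition. For binary trees the gain is small: a proof of a few lines is already known, and ours trades its induction for the mean value theorem.

### 1.2 Prior Work

The only earlier proof of the depth theorem that we know is the one in [2]. Sun et al. [9] use the same rule to train the routers of a memory tree, and they too prove balance first and depth second. Their routers may disobey the rule, so our argument does not cover their algorithm.

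Counting along an insertion path is an old idea in data structures. The closest instance is the analysis of scapegoat trees by Galperin and Rivest [6] (see also Andersson [1]), where a node inserted too deep is shown to have an unbalanced ancestor. Our contribution is to notice that this count applies directly to the algorithm of [2] and makes the invariant unnecessary.

For regret, [2] compares the volumes of two boxes and then applies Jensen's inequality. The simplest earlier route we know proves $|\prod q_i-\prod p_i|\le\sum|q_i-p_i|$ by removing one factor at a time, as in textbook treatments of the central limit theorem [3, 5]. Wydmuch et al. [10] use such a recursion for label trees; see also [4, 7]. It additionally weights each node's error by the probability of reaching that node, a refinement we do not recover.

Bounding a difference by a gradient is standard calculus. The PECOC estimator and its use of Hadamard orthogonality are due to Langford and Beygelzimer [8].

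### 1.3 Outline

Section 2 fixes notation. Section 3 bounds the regret of a given tree, and Section 4 bounds the depth of the tree built online. The proofs in these two sections are independent.

## 2 Problem Setting

Let $P$ be a distribution on $X\times Y$, where $X$ is any set of observations and $Y$ is a set of $n\ge2$ labels. The labels are the leaves of a rooted tree, whose root has depth $0$. As in [2], regressors take values in $[0,1]$.

We bound the error $(Q(y\mid x)-P(y\mid x))^2$ of an estimate $Q$ at each pair $(x,y)$. The expectation of this error under $P$ is the squared loss, or regret, of [2].

Fix $(x,y)$, and number the internal nodes on the path to $y$ as $1,\dots,d$. Let $c_i$ be the child of node $i$ that leads to $y$. Let $P_i(c\mid x)$ be the probability that the label lies below child $c$, given $x$ and given that it lies below $i$. By the chain rule,

$$P(y\mid x)=\prod_{i=1}^d p_i,\qquad p_i=P_i(c_i\mid x). \tag{1}$$

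If node $i$ is reached with probability zero, $P_i(\cdot\mid x)$ may be any distribution. An earlier factor then vanishes, so (1) still holds.

## 3 Prediction with a Fixed Tree

In this section we treat the estimate as a polynomial in the outputs of the regressors and bound its rate of change.

### 3.1 Binary Trees

In a binary tree, the regressor $f_i$ predicts the probability of going right at node $i$. Put $q_i=f_i(x)$ if $c_i$ is the right child, and $q_i=1-f_i(x)$ otherwise. The estimate is $Q(y\mid x)=\prod_i q_i$.

**Theorem 1** ([2, Theorem 1]). *For every binary tree, distribution $P$, choice of regressors and pair $(x,y)$,*

$$(Q(y\mid x)-P(y\mid x))^2\le d^2\cdot\frac1d\sum_{i=1}^d(q_i-p_i)^2 .$$

*Proof.* On $[0,1]^d$, each partial derivative of $F(z)=z_1\cdots z_d$ lies in $[0,1]$, so $\|\nabla F\|^2\le d$. By the mean value theorem and Cauchy–Schwarz, for some $z$ on the segment from $p$ to $q$,

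$$(F(q)-F(p))^2=\big(\nabla F(z)\cdot(q-p)\big)^2\le d\,\|q-p\|^2. \qquad\square$$

The finer estimate in [2, Lemma 2] also follows, since $0\le\partial_iF(z)\le\prod_{j\ne i}\max\{p_j,q_j\}$ on that segment.

### 3.2 Trees with PECOC Nodes

Now let each internal node have $k$ children, where $k\ge2$ is a power of $2$. Each node estimates the probabilities of its children from $k-1$ regressors by the PECOC method, recalled below.

**Theorem 2** ([2, Theorem 3]). *For every such tree, distribution $P$, choice of regressors and pair $(x,y)$,*

$$(Q(y\mid x)-P(y\mid x))^2\le 4d^2\left(\frac{k-1}{k}\right)^2\epsilon^2,$$

*where $\epsilon^2$ is the mean squared error at $x$ of the $(k-1)d$ regressors on the path to $y$. In a complete tree, $d=\log_k n$.*

#### 3.2.1 The Estimator

Let $H=H_k$ be the sign matrix defined by

$$H_1=[1],\qquad H_{2t}=\begin{bmatrix}H_t&H_t\\H_t&-H_t\end{bmatrix}.$$

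Its first row is all ones. The recursion preserves orthogonality of columns, so $H^{\mathsf T}H=kI$.

Index the columns by the children of a node. For each row $a\ge2$, node $i$ has a regressor whose output $r_{ia}$ at $x$ estimates

$$\bar r_{ia}=\sum_{c:\,H(a,c)=1}P_i(c\mid x).$$

For the first row we fix $r_{i1}=\bar r_{i1}=1$. The estimate is

$$Q(y\mid x)=F(r)=\prod_{i=1}^d g_i(r),\qquad g_i(r)=\frac1k\sum_{a=1}^kH(a,c_i)(2r_{ia}-1). \tag{2}$$

The formula for $g_i$ is equation (4) of [2], with the $0/1$ code matrix written as $C(a,c)=(1+H(a,c))/2$.

#### 3.2.2 Analysis of the Estimator

*Proof of Theorem 2.* We have $2\bar r_{ia}-1=\sum_cH(a,c)P_i(c\mid x)$. Orthogonality therefore gives $g_i(\bar r)=p_i$, and (1) gives $F(\bar r)=P(y\mid x)$.

Regard $F$ as a function on $[0,1]^m$, where $m=(k-1)d$. Each $g_i$ is an average of numbers in $[-1,1]$, so $|g_i|\le1$. Each variable occurs in just one $g_i$, with coefficient $\pm2/k$. Hence $\|\nabla F\|^2\le m(2/k)^2$, and the mean value theorem and Cauchy–Schwarz give

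$$(F(r)-F(\bar r))^2\le m(2/k)^2\,\|r-\bar r\|^2=(2m/k)^2\epsilon^2. \qquad\square$$

The factors in (2) can be negative when $k\ge4$. The proof uses only $|g_i|\le1$, so they need not be clipped.

## 4 Growing the Tree Online

Both regret bounds grow with the length of the path. We now show that the online algorithm keeps every path short.

### 4.1 The Algorithm

The algorithm of [2] has a parameter $\alpha\in(0,1]$. It maintains a binary tree with one leaf for each label seen so far, starting from a single leaf for the first label. It handles each later example $(x,y)$ as follows.

---

**Algorithm 1**: Processing an example $(x,y)$ (after [2, Algorithm 3])

1. If $y$ already has a leaf, train the regressors on its path and stop.
2. Otherwise descend from the root. At an internal node $i$, with $L$ leaves on its left and $R$ on its right, compute
$$\mathrm{obj}=(1-\alpha)(2f_i(x)-1)+\alpha\log_2(L/R).$$
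Go right if $\mathrm{obj}>0$ and left otherwise, and train $f_i$ on the direction taken.
3. Split the leaf that is reached, giving it one child for its old label and one for $y$.

---

The counts $L$ and $R$ do not include the label being inserted. We omit the details of how regressors are initialized and trained, since the analysis uses only $0\le f_i(x)\le1$.

### 4.2 Analysis of the Depth

As in [2], let

$$\kappa=\frac1{1+2^{1-1/\alpha}} .$$

**Theorem 3** (strengthening [2, Theorem 7]). *For every $\alpha\in(0,1]$, every choice of regressors and every sequence of examples with $n\ge2$ distinct labels, the depth $D$ of the resulting tree satisfies*

$$D\le\frac{\log(n-1)}{\log(1/\kappa)}+1 .$$

*Proof.* Suppose a new label steps into a subtree with $A$ leaves whose sibling has $B$ leaves. A step right has $\mathrm{obj}>0$ and a step left has $-\mathrm{obj}\ge0$. Since $|2f_i(x)-1|\le1$, either one implies

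$$0\le(1-\alpha)+\alpha\log_2(B/A).$$

Equivalently $B\ge2^{1-1/\alpha}A$, that is,

$$A\le\kappa(A+B). \tag{3}$$

So each step of a descent multiplies the number of leaves in the current subtree by at most $\kappa$.

Now consider the insertion that created a deepest leaf. It began at the root of a tree with at most $n-1$ leaves, and after $D-1$ steps it arrived at the single leaf that it split. Therefore

$$1\le\kappa^{D-1}(n-1),$$

and taking logarithms proves the theorem. $\square$

For fixed $\alpha$, each example thus involves $O(\log n)$ regressors, and the multiplier in Theorem 1 is $O(\log^2n)$. At $\alpha=1$ we have $\kappa=1/2$, and the theorem gives $D\le\lfloor\log_2(n-1)\rfloor+1=\lceil\log_2n\rceil$. This is the least possible depth of a binary tree with $n$ leaves.

The balance invariant was not used, but it too follows from (3) without induction. Suppose a node has $N$ leaves below it, of which $A\ge2$ lie below one child. The last new label to enter that child found $A-1$ leaves there and at most $N-1$ below the node. Hence $A-1\le\kappa(N-1)$, which also holds trivially for $A=1$. This is Claim 6 of [2] with a non-strict inequality. The strict form printed there fails at $\alpha=1$, $N=3$.
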